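# INVEX FUNCTIONS WITH TWICE CONTINUOUSLY DIFFERENTIABLE KERNELS

Claude

*Autonomous unpublished manuscript*

Craven gave a second order condition necessary, and a stronger one sufficient, for a $C^2$ vector function to be $K$-invex at a fixed point $u$ with respect to a $C^2$ function $\eta$ vanishing at $u$. For a polyhedral cone $K$, the gap is closed here without any nondegeneracy assumption. Such an $\eta$ exists exactly when Craven's semidefinite condition holds at $u$, and a bordered form of it holds uniformly at nearby points, with a continuous second order term. For an arbitrary closed convex cone, Craven's necessary condition is shown to be sufficient when every nontrivial Lagrangian stationary at $u$ has a positive definite Hessian there. This is the weakest sufficient condition that depends only on the first two derivatives at $u$.

## 1. Introduction

Let $X\subset\mathbb R^n$ be open, let $f:X\to\mathbb R^r$ be of class $C^2$, and let $K\subset\mathbb R^r$ be a closed convex cone. Fix $u\in X$, and set $B=f'(u)$. A function $\eta:X\to\mathbb R^n$ will be called a *kernel* on $X$ if

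$$f(x)-f(u)-B\eta(x)\in K\qquad(x\in X).\tag{1}$$

If a kernel exists near $u$, then $f$ is *$K$-invex in a neighbourhood at $u$*, in the terminology of Craven [1]. For $K=\mathbb R^r_+$, this is the property under which Hanson [7] proved the Kuhn–Tucker conditions sufficient for a minimum. The point $u$ remains fixed throughout.

For a vector $P$ of symmetric matrices, let $P[v]$ denote the vector with components $v^TP_kv$. Call $P$ *$K$-positive semidefinite* if $P[v]\in K$ for all $v$, and *$K$-positive definite* if $P[v]\in\operatorname{int}K$ for all $v\ne0$. Write $M(x)=f''(x)$.

If $\eta$ is a $C^2$ kernel with $\eta(u)=0$, then differentiating (1) gives $B(I-\eta'(u))v\in K\cap(-K)$ for every $v$. Hence $\eta(x)+(I-\eta'(u))(x-u)$ is also a kernel. So, as in [1], it is enough to consider kernels with an expansion

$$\eta(u+v)=v+\tfrac12Q_0[v]+o(|v|^2).\tag{2}$$

Theorem 2 of [1] states, for pointed $K$, that a $C^2$ kernel satisfying (2) can exist only if $M(u)-BQ_0$ is $K$-positive semidefinite, and does exist near $u$ if $M(u)-BQ_0$ is $K$-positive definite.

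Denote by $K^*$ the dual cone, and define the cone of multipliers

$$\Lambda=\{\lambda\in K^*:\lambda^TB=0\}.$$

For polyhedral $K$, some kernel exists exactly when $u$ minimizes $\lambda^Tf$ for each $\lambda\in\Lambda$. This is due to Craven and Glover [2]; see also Martínez-Legaz [13]. It says nothing about the smoothness of the kernel. Smart [16] studied continuity of kernels, and Nishioka [14] constructed explicit kernels for several classes of functions.

The inclusion (1) is also a smooth selection problem. Ilmanen's lemma (see [3]) gives a $C^{1,1}$ solution when $K$ is an orthant, $B$ has rank one, and some kernel exists. Krylov [12] represented $C^2$ maps into a polytope by weights having Lipschitz square roots. Neither result gives continuous second derivatives. Jiang, Luli and O'Neill [11], extending Fefferman, Israel and Luli [4], characterized the existence of $C^k$ selections from general families of convex sets. Their test compares polynomials at large finite sets of points, and must be iterated (Glaeser refinement). Jiang and Luli [10] treat linear inequalities in one real variable.

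In this paper, a condition both necessary and sufficient for a $C^2$ kernel is obtained for every $C^2$ function $f$ and every polyhedral cone $K$ (Theorem 1). It requires no iteration. Like Craven's condition, it contains an unknown second order term $Q$, now a continuous function of $x$. Once $Q$ is given, it consists of linear matrix inequalities at single points. For general $K$, Theorem 2 reduces the question to a condition at $u$ alone, provided that $\lambda^TM(u)$ is positive definite for all nonzero $\lambda\in\Lambda$. The case where $K$ is not polyhedral and this proviso fails is not settled here.

## 2. Conditions necessary and sufficient for an invex function

Suppose first that $K=\{z:l_iz\ge0,\ i=1,\dots,m\}$, where the $l_i$ are row vectors. Let $Q(x)$ be a vector of $n$ symmetric $n\times n$ matrices. For $a\in\mathbb R^n$ and an $n\times n$ matrix $A$, set

$$s=f(x)-f(u)-Ba,\qquad b=f'(x)-BA,\qquad P=M(x)-BQ(x).$$

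For positive numbers $\varepsilon$ and $N$, consider the bordered matrices

$$\begin{bmatrix}2\,l_is& l_ib\\ (l_ib)^T& l_iP+(\varepsilon+N\,l_is)I\end{bmatrix}\qquad(i=1,\dots,m).\tag{3}$$

At $x=u$, with $a=0$ and $A=I$, the borders vanish. Semidefiniteness of (3) for all $\varepsilon>0$ is then Craven's necessary condition.

**THEOREM 1.** *Let $f$ be $C^2$ on $X$, let $K$ be polyhedral, and let $Q_0$ be given. The following are equivalent.*

*(a) There is a $C^2$ kernel on $X$ having the expansion (2).*

*(b) $M(u)-BQ_0$ is $K$-positive semidefinite, and there is a continuous $Q$ on $X$, with $Q(u)=Q_0$, having the following property. For each compact $X_0\subset X$ and each $\varepsilon>0$, there is $N>0$ such that, at every $x\in X_0$, some choice of $a$ and $A$ makes all the matrices (3) positive semidefinite.*

*(c) $M(u)-BQ_0$ is $K$-positive semidefinite, and there is a continuous $Q$ on $X$, with $Q(u)=Q_0$, such that*

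$$\inf_{a,A}\ \sup_{|h|<t}\ \operatorname{dist}\Big(f(x+h)-f(u)-B\big(a+Ah+\tfrac12Q(x)[h]\big),\,K\Big)=o(t^2)\tag{4}$$

*as $t\downarrow0$, uniformly for $x$ in compact subsets of $X$.*

No continuity or compatibility is asked of $a$ and $A$. They may be chosen afresh for each $x$, and for each $\varepsilon$ or $t$.

Proof that (a) implies (b), and (b) implies (c). Fix a row $l=l_i$, and write

$$\sigma=ls,\qquad \beta=lb,\qquad \pi(h)=\sigma+\beta h+\tfrac12lP[h].$$

The matrix (3) is positive semidefinite exactly when

$$2\pi(h)+(\varepsilon+N\sigma)|h|^2\ge0\quad\text{for all }h\in\mathbb R^n.\tag{5}$$

Assume (a). Take $Q=\eta''$, $a=\eta(x)$ and $A=\eta'(x)$. Then $\pi$ is the second order Taylor polynomial at $x$ of the nonnegative function $l(f-f(u)-B\eta)$. This function vanishes at $u$, so $l(M(u)-BQ_0)$ is positive semidefinite. By uniform continuity of its second derivatives, there is $\delta>0$ such that

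$$2\pi(h)+\varepsilon|h|^2\ge0\qquad(x\in X_0,\ |h|\le\delta).\tag{6}$$

Take $N=2/\delta^2$. Since $\sigma\ge0$, (5) holds for $|h|\le\delta$. Otherwise $h=k/\theta$, with $|k|=\delta$ and $0<\theta<1$. Applying (6) to $\pm k$ gives $2|\beta k|\le2\sigma+lP[k]+\varepsilon\delta^2$. Therefore $\theta^2$ times the left side of (5) is

$$2\sigma\theta^2+\big(2\theta\beta k+lP[k]+\varepsilon\delta^2\big)+2\sigma\ \ge\ 2\sigma\theta^2\ \ge\ 0 .$$

This proves (b).

Assume (b), and let $c_0$ bound the norm of $lP$ on $X_0$. If $N\sigma\le\varepsilon$, then (5) gives $\pi(h)\ge-\varepsilon|h|^2$. If $N\sigma>\varepsilon$, then semidefiniteness of (3) gives

$$|\beta|^2\le2\sigma(c_0+\varepsilon+N\sigma)\le2\sigma^2N(2+c_0/\varepsilon),\qquad |lP|\le c_0N\sigma/\varepsilon .$$

Hence $\pi(h)\ge\sigma(1-c_1|h|-c_1|h|^2)$, with $c_1$ independent of $x\in X_0$. In both cases $\pi(h)\ge-\varepsilon|h|^2$ for all $h$ in a ball independent of $x$.

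Now $f(x+h)$ differs from its second order Taylor polynomial by $o(|h|^2)$, uniformly on $X_0$. Also $\operatorname{dist}(z,K)\le C\max_i\max(-l_iz,0)$ for a constant $C$, by Hoffman's bound [8]. Since $\varepsilon$ is arbitrary, (4) follows. □

The main implication, from (c) to (a), is proved in Section 3.

Now let $K$ be any closed convex cone; it need not be pointed, or have interior points. Consider the condition

$$\lambda^TM(u)\text{ is positive definite for every nonzero }\lambda\in\Lambda.\tag{7}$$

Craven's sufficient condition implies (7), because $\lambda^TM(u)=\lambda^T(M(u)-BQ_0)$ for $\lambda\in\Lambda$.

**THEOREM 2.** *Let $K$ be a closed convex cone, let $f$ be $C^k$ with $k\ge2$, and assume (7). Let $p(v)=v+O(|v|^2)$ be a polynomial map of degree at most $k$. There is a $C^k$ kernel near $u$, having Taylor polynomial $p$ of order $k$ at $u$, if and only if*

$$\operatorname{dist}\big(f(u+v)-f(u)-Bp(v),\,K\big)=o(|v|^k).\tag{8}$$

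*In particular, under (7), a $C^2$ kernel satisfying (2) exists near $u$ if and only if $M(u)-BQ_0$ is $K$-positive semidefinite.*

*If (7) fails, then some polynomial map with the same first and second derivatives as $f$ at $u$ has no kernel on any neighbourhood of $u$.*

Proof. Necessity of (8) follows from Taylor's theorem. For $k=2$, (8) is the stated semidefiniteness, since $K$ is a closed cone.

For sufficiency, write $M=M(u)$ and $E=\operatorname{span}K$. The cone $K+\operatorname{range}B$ has dual $\Lambda$. By (7) and separation, $M[v]$ lies in its interior for each $v\ne0$. Hence $E+\operatorname{range}B=\mathbb R^r$, and that interior equals $\operatorname{ri}K+\operatorname{range}B$, where ri denotes relative interior ([15], Corollary 6.6.2).

Choose a complement to $E$ inside $\operatorname{range}B$. Let $T:\mathbb R^r\to\mathbb R^n$ be a linear map vanishing on $E$, with $BT=I$ on this complement. Then $\Pi=I-BT$ is a projection onto $E$.

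For each unit vector $v_0$, there is $q_0$ with $\frac12M[v_0]-Bq_0\in\operatorname{ri}K$. Then $\Pi(\frac12M[v]-Bq_0)\in\operatorname{ri}K$ for $v$ near $v_0$. A partition of unity on the sphere therefore gives a map $q$, smooth off $0$ and positively homogeneous of degree two, with

$$\Pi\big(\tfrac12M[v]-Bq(v)\big)\in\operatorname{ri}K\qquad(v\neq0).$$

For a map $y(v)$, write $S(y)=f(u+v)-f(u)-By(v)$. Set $p_1=v+q(v)$. By compactness of the sphere, there is $c>0$ such that, for small $v\ne0$,

$$\Pi S(p_1)+z\in K\quad\text{whenever }z\in E,\ |z|\le c|v|^2.\tag{9}$$

By (8), $S(p)=\kappa+e$, with $\kappa(v)\in K$ and $e(v)=o(|v|^k)$. Define

$$\psi_0(t)=t+c^{-1}\sup_{0<|v|\le t}\frac{|\Pi e(v)|}{|v|^k},\qquad \psi(t)=\int\psi_0(t\rho)\chi(\rho)\,d\rho,$$

where $\chi\ge0$ is smooth, supported in $(1,2)$, and has integral one. Then $\psi\ge\psi_0$, and $\psi$ is smooth for small $t>0$. Moreover $t^j\psi^{(j)}(t)=O(\psi_0(2t))\to0$ for each $j\ge0$.

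Set $\theta=\psi(|v|)|v|^{k-2}$ and $y=p+\theta(p_1-p)$, with $y(0)=0$. For small $v\ne0$, we have $0<\theta\le1$ and $|\Pi e|\le c\theta|v|^2$. So (9) gives

$$\Pi S(y)=(1-\theta)\kappa+\theta\Big(\Pi S(p_1)+\frac{1-\theta}{\theta}\,\Pi e\Big)\in K .$$

Since $S(y+TS(y))=\Pi S(y)$, the map $\eta(u+v)=y+TS(y)$ is a kernel near $u$.

The $j$th derivatives of $p_1-p$ are $O(|v|^{2-j})$, so those of $y-p$ are $o(|v|^{k-j})$ for $j\le k$. Thus $y$, and hence $\eta$, is $C^k$. Also $TS(p)=Te=o(|v|^k)$, so $\eta(u+v)-p(v)=o(|v|^k)$.

Finally, suppose that $0\ne\lambda\in\Lambda$, $v_0\ne0$ and $\lambda^TM[v_0]\le0$. Set

$$\tilde f(u+v)=f(u)+Bv+\tfrac12M[v]-|v|^4\lambda .$$

Then $\lambda^T(\tilde f(u+tv_0)-\tilde f(u))<0$ for all $t\ne0$. This is incompatible with (1). □

Thus Craven's necessary condition, together with (7), describes exactly those pairs $(B,M(u))$ for which every $C^2$ function with these derivatives has a local $C^2$ kernel vanishing at $u$.

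## 3. Construction of the kernel

The construction is by induction on the number of inequalities. At each point, a length is chosen below which one inequality can be discarded, and above which approximate solutions nearly agree. Stopping arguments of this kind go back to Fefferman and Phong [5], and are used for selection problems in [4]. The gradient estimate in Step 3 below is a form of Glaeser's inequality [6].

Let $V$ be a subspace of $\mathbb R^m$, with the maximum norm. Vector inequalities are componentwise, and a scalar added to a vector is added to each component. Denote by $D(x,t)$ the open Euclidean ball with centre $x$ and radius $t$.

Let $g$ be a $C^2$ map from a ball $D\subset\mathbb R^n$ into $\mathbb R^m$, and let $\Gamma(x)$ be a $V$-valued quadratic form for each $x\in D$. Call the pair $(g,\Gamma)$ *admissible* if there is a nondecreasing function $\mu$, with $\mu(t)\to0$ as $t\downarrow0$, such that:

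(i) $|\Gamma(x)-\Gamma(y)|\le\mu(|x-y|)$ for distinct $x,y\in D$;

(ii) for each ball $D(x,t)\subset D$, there is a $V$-valued polynomial $p_{x,t}$, of degree at most two, with $p_{x,t}''=\Gamma(x)$ and $p_{x,t}\le g+\mu(t)t^2$ on $D(x,t)$.

If $D$ has radius $\rho$, call an admissible pair *$\varepsilon$-small* when $g\ge-\varepsilon\rho^2$ and $|\Gamma|\le\varepsilon$ on $D$, and $\mu$ can be chosen with $\mu\le\varepsilon$.

A *solution* is a $V$-valued $C^2$ function $\xi$ with $\xi\le g$. The *size* of a function $\xi$ on a ball of radius $\rho$ is $\max_{0\le j\le2}\rho^{j-2}\sup|\xi^{(j)}|$. These notions, and bounds on $g''$, are preserved by the rescaling $g\mapsto\rho^{-2}g(x_0+\rho\,\cdot)$.

Two facts follow directly from the definitions.

(F1) An $\varepsilon$-small pair on a ball of radius $\rho$ is $\varepsilon(\rho/\rho')^2$-small on any sub-ball of radius $\rho'$.

(F2) If $(g,\Gamma)$ is admissible, then $(g-p_{x,t},\ \Gamma-\Gamma(x))$ is $\mu(2t)$-small on $D(x,t)$.

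The following standard partition of unity will be used ([9], Theorem 1.4.10). Let $R\ge0$ be a $1$-Lipschitz function on $\mathbb R^n$. There are points $x_\nu$, with $R_\nu=R(x_\nu)>0$, and smooth functions $\varphi_\nu\ge0$, compactly supported in $D(x_\nu,R_\nu/8)$, forming a locally finite partition of unity on $\{R>0\}$. At most $C$ supports meet at any point, and $|\varphi_\nu^{(j)}|\le CR_\nu^{-j}$ for $j\le2$, where $C$ depends only on $n$.

**LEMMA.** *Given $n$, $V$, $H>0$ and $\omega>0$, there is $\varepsilon>0$ with the following property. Every $\varepsilon$-small pair on a ball $D(x_0,100\rho)$, with $|g''|\le H$, has a solution of size at most $\omega$ on $D(x_0,\rho)$.*

Proof. Use induction on $m$, the case $m=0$ being trivial. Deleting the $i$th coordinate maps $V$ onto a subspace of $\mathbb R^{m-1}$, and preserves smallness. Apply the induction hypothesis there, and lift back to $V$ by a fixed linear right inverse. This gives the following statement, for any prescribed bound on $g''$.

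(∗) Given $\omega'>0$, every sufficiently small pair on a ball $D(y,100\rho')$ admits, for each $i$, a $V$-valued $C^2$ function of size at most $\omega'$ on $D(y,\rho')$ that satisfies all the inequalities except possibly the $i$th.

Normalize so that $x_0=0$ and $\rho=1$, and write $D=D(0,100)$.

Suppose that $V$ contains a nonzero $w\ge0$. Scale it so that $|w|=w_i=1$ for some $i$. If $\xi$ is given by (∗), then $\xi-(\omega'+10^4\varepsilon)w$ is a solution of size at most $2\omega'+10^4\varepsilon$. This proves the lemma in that case.

Otherwise $V\cap\mathbb R_+^m=\{0\}$. By Stiemke's theorem of the alternative, there is $\lambda\perp V$ with all $\lambda_i>0$ and $\sum\lambda_i=1$. Set $G=\lambda^Tg$. Observe that $G$ is unchanged when a $V$-valued function is subtracted from $g$. Below, $C$ denotes constants depending only on $n$, $V$ and $H$.

*Step 1. For each $\tau\in(0,\frac12]$, there is $\gamma(\tau)\in(0,\tau^2]$ with the following property. A $\gamma(\tau)$-small pair on a ball $D(y_0,2\rho')$, with $|g''|\le H+1$ and with $G\ge\tau^2\rho'^2$ on $D(y_0,\rho')$, has a solution of size at most $\tau$ on $D(y_0,\rho')$.*

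Rescale so that $y_0=0$ and $\rho'=1$. Then $g\ge-4\gamma(\tau)\ge-1$. For each $y\in D(0,1)$, some $i$ has $g_i(y)\ge\tau^2$. For $|h|<1$ and $0<\theta<1$, the bound on $g''$ gives

$$g_i(y+\theta h)\ge(1-\theta)g_i(y)+\theta g_i(y+h)-\tfrac12\theta(H+1)\ge\tau^2-\theta(H+2).$$

So $g_i\ge\tau^2/2$ on $D(y,\theta)$, where $\theta=\tau^2/(2H+4)$.

Let $\omega'\le\tau^2/2$. If $\gamma(\tau)$ is small enough, then (F1) and (∗) give a function $\xi_y$, of size at most $\omega'$ on $D(y,\theta/100)$, satisfying every inequality but the $i$th. It satisfies the $i$th as well, since $|\xi_y|\le\tau^2/2$.

Finitely many of these balls cover the closed unit ball. Combine the $\xi_y$ by a subordinate partition of unity, chosen independently of the pair. The result is a solution, of size at most $\omega'$ times a constant independent of the pair and of $\omega'$. Choosing $\omega'$ small proves Step 1.

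*Step 2. Choice of lengths.* Fix $\tau_0\in(0,\frac12]$, to be specified at the end, and set $\varepsilon=10^{-4}\gamma(\tau_0)$. Then $g\ge-\tau_0^2$ on $D$, and we may take $\mu\le\varepsilon$.

If $G\ge\tau_0^2$ on $D(0,1)$, then (F1) and Step 1 give a solution of size at most $\tau_0$. So assume that $G(z_0)<\tau_0^2$ for some $z_0\in D(0,1)$.

For $t>0$, let $\tau(t)=2^{-k}\tau_0$, where $k$ is the largest integer satisfying

$$0\le k<1/t,\qquad 10^3\mu(24t)\le\gamma(2^{-k}\tau_0).$$

The value $k=0$ always qualifies. The function $\tau$ is positive and nondecreasing, equals $\tau_0$ for $t\ge1$, and tends to $0$ with $t$. Also

$$10^3\mu(24t)\le\gamma(\tau(t))\le\tau(t)^2.\tag{10}$$

Call a point $z\in D$ *$t$-low* if $G(z)\le\tau(t)^2t^2$. A $t$-low point is $t'$-low for every $t'\ge t$. Define

$$R(x)=\inf\{|x-z|+t:\ t>0,\ z\text{ is }t\text{-low}\}.$$

Then $R$ is $1$-Lipschitz, and $R(x)<|x|+2$, because $z_0$ is $1$-low. If $R(x)>0$, choose a point $z(x)$ that is $2R(x)$-low, with $|z(x)-x|<2R(x)$.

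Let $Z=\{x\in D(0,1):R(x)=0\}$. By continuity, $G\le0$ on $Z$, so points of $Z$ are $t$-low for every $t>0$. Set $z(x)=x$ for $x\in Z$.

*Step 3. Approximate solutions nearly agree at low points.* Define

$$T_z(y)=g(z)+g'(z)(y-z)+\tfrac12\Gamma(z)[y-z].$$

Let $t\le10$, and let $z\in D(0,20)$ be $t$-low. Write $\tau=\tau(t)$. Let $p$ be a $V$-valued polynomial of degree at most two, with $|p''-\Gamma(z)|\le\tau$ and $p\le g+9\tau^2t^2$ on $D(z,t)$. Then

$$|(p-T_z)^{(j)}|\le C\tau(t)\,t^{2-j}\quad\text{on }D(z,10t),\qquad j=0,1,2.\tag{11}$$

To see this, put $\sigma=g-p+9\tau^2t^2$, which is nonnegative on $D(z,t)$. Since $\lambda^T\sigma(z)\le10\tau^2t^2$ and every $\lambda_i$ is positive, $|\sigma(z)|\le C\tau^2t^2$. For a unit vector $e$,

$$0\le\sigma_i(z\pm\tau te)\le\sigma_i(z)\pm\tau t\,\sigma_i'(z)e+\tfrac12(H+1)\tau^2t^2 .$$

Hence $|\sigma'(z)|\le C\tau t$. These estimates bound the value and first derivative of $p-T_z$ at $z$, and its second derivative is bounded by hypothesis. So (11) holds.

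By (i), (ii) and (10), the estimate (11) applies to $p=p_{x,3t}$ whenever $|x-z|<2t$. In particular, let $z,z'\in D(0,20)$ both be $t$-low, with $|z-z'|<2t\le20$. Comparing $T_z$ and $T_{z'}$ with $p_{z,3t}$ gives

$$|(T_z-T_{z'})^{(j)}|\le C\tau(t)\,t^{2-j}\quad\text{on }D(z,5t).\tag{12}$$

The estimate (11) also applies with $p=0$ and $t=10$. Hence

$$|T_{z(x)}^{(j)}(x)|\le C\tau_0\qquad(x\in D(0,1)).\tag{13}$$

*Step 4. Local solutions, and their combination.* Take the partition of unity for $R$, retaining those $\nu$ for which $\operatorname{supp}\varphi_\nu$ meets $D(0,1)$. If $x\in D(0,1)\cap\operatorname{supp}\varphi_\nu$, then

$$\tfrac78R_\nu\le R(x)\le\tfrac98R_\nu .$$

Thus $R_\nu<\frac72$, $|x_\nu|<\frac32$ and $|z(x_\nu)|<9$.

Set $q_\nu=p_{x_\nu,6R_\nu}$ and $\tau_\nu=\tau(R_\nu/2)$. By (F2) and (F1), the pair $(g-q_\nu,\ \Gamma-\Gamma(x_\nu))$ is $576\mu(12R_\nu)$-small on $D(x_\nu,R_\nu/4)$. By (10), it is therefore $\gamma(\tau_\nu)$-small. Also $|(g-q_\nu)''|\le H+1$.

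No point of $D(x_\nu,R_\nu/8)$ is $(R_\nu/2)$-low, since otherwise $R(x_\nu)\le\frac58R_\nu$. So $G\ge\tau_\nu^2(R_\nu/8)^2$ on that ball. Step 1 now gives a $V$-valued $C^2$ function $\zeta_\nu$, of size at most $\tau_\nu$ on $D(x_\nu,R_\nu/8)$, with $q_\nu+\zeta_\nu\le g$. Define

$$\xi=\sum_\nu\varphi_\nu(q_\nu+\zeta_\nu)\quad\text{on }D(0,1)\setminus Z,\qquad \xi=g\quad\text{on }Z.$$

Then $\xi\le g$. Moreover $\xi$ is $V$-valued, because (11) gives $g(z)=\lim_{t\downarrow0}p_{z,3t}(z)\in V$ for $z\in Z$.

*Step 5. Smoothness and size.* Let $x\in D(0,1)\setminus Z$ lie in $\operatorname{supp}\varphi_\nu$, and put $t=3R(x)<9$. By (11), with length $2R_\nu\le t$, the $j$th derivative of $q_\nu-T_{z(x_\nu)}$ at $x$ is at most $C\tau(t)t^{2-j}$.

The points $z(x_\nu)$ and $z(x)$ are both $t$-low, and their distance is less than $2t$. So (12) gives the same bound for $T_{z(x_\nu)}-T_{z(x)}$. It holds also for $\zeta_\nu$. Holding the polynomial $T_{z(x)}$ fixed, differentiate the identity

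$$\xi-T_{z(x)}=\sum_\nu\varphi_\nu\big(q_\nu-T_{z(x)}+\zeta_\nu\big).$$

This gives

$$|\xi^{(j)}(x)-T_{z(x)}^{(j)}(x)|\le C\tau(3R(x))\,R(x)^{2-j}\qquad(j=0,1,2).\tag{14}$$

Set $\xi_j=\xi^{(j)}$ off $Z$, and $\xi_j(z)=T_z^{(j)}(z)$ for $z\in Z$. Let $z\in Z$ and $x\in D(0,1)$, with $x\ne z$. Then $R(x)\le|x-z|$. Apply (12) to $z$ and $z(x)$, with $t=3|x-z|$, and use (14) if $x\notin Z$. It follows that

$$|\xi_j(x)-T_z^{(j)}(x)|\le C\tau(3|x-z|)\,|x-z|^{2-j}=o(|x-z|^{2-j}).$$

For $j=0$ and $j=1$, this says that $\xi_j$ is differentiable at $z$, with derivative $\xi_{j+1}(z)$. For $j=2$, it says that $\xi_2$ is continuous at $z$. Since $\xi$ is $C^2$ on the open set $D(0,1)\setminus Z$, it is $C^2$ on $D(0,1)$.

By (13) and (14), its size is at most $C\tau_0$. The constant does not depend on $\tau_0$ or on $\mu$. Choosing $\tau_0$ with $\max(C,1)\tau_0\le\omega$ completes the induction. □

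Proof that (c) implies (a) in Theorem 1. Let $L$ be the matrix with rows $l_i$, and set

$$V=\operatorname{range}(LB),\qquad g=L(f-f(u)),\qquad \Gamma=LBQ .$$

Let $J:V\to\mathbb R^n$ be a linear right inverse of $LB$. A map $\eta$ is a kernel exactly when $LB\eta\le g$. By (4) and the continuity of $Q$, the pair $(g,\Gamma)$ is admissible on every ball whose closure lies in $X$.

Let $x\in X$. By (F2), for small $t$ the Lemma applies to $(g-p_{x,t},\Gamma-\Gamma(x))$ on $D(x,t)$, with $H$ independent of $t$. Adding back $p_{x,t}$, and applying $J$, gives a $C^2$ solution of (1) near $x$.

At $u$, the expansion (2) must also be obtained. Translate so that $u=0$, and put

$$p(v)=v+\tfrac12Q_0[v],\qquad \tilde g=g-LBp,\qquad \tilde\Gamma=\Gamma-\Gamma(0).$$

The pair $(\tilde g,\tilde\Gamma)$ is admissible near $0$, and

$$\tilde g(v)=\tfrac12L(M(0)-BQ_0)[v]+o(|v|^2)\ge-o(|v|^2).$$

Hence this pair is $o(1)$-small on $D(x,|x|/2)$ as $x\to0$. For small $x\ne0$, the Lemma gives a solution on $D(x,|x|/200)$, whose size tends to zero with $x$.

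Combine these solutions by the partition of unity for $R(x)=|x|/25$. The result is a solution $\xi$ on a punctured ball, with $\xi^{(j)}(x)=o(|x|^{2-j})$ for $j\le2$. Setting $\xi(0)=0=\tilde g(0)$ makes $\xi$ a $C^2$ solution on the whole ball. Then $p+J\xi$ is a $C^2$ kernel near $u$ satisfying (2).

Finally, combine these local solutions of (1) by a smooth partition of unity on $X$, using only $p+J\xi$ near $u$. Since $K$ is convex, the result is the required kernel. □

## 4. Examples

In the first three examples, $K=\mathbb R^4_+$, $u=(0,0)$, and

$$f(x,y)=(x+w_1,\ x+w_2,\ -x-w_3,\ -x-w_4),$$

where the $w_i$ and their gradients vanish at $u$. Then $\eta$ is a kernel exactly when $\zeta=\eta_1-x$ satisfies

$$\max(w_3,w_4)\le\zeta\le\min(w_1,w_2).\tag{15}$$

Only the first component of $Q$ matters.

**Theorem 2 applies where Craven's sufficient condition cannot.** Take

$$w_1=(x+y)^2,\quad w_2=(x-y)^2,\quad w_3=-2x^2,\quad w_4=-2y^2,$$

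and add to each an arbitrary $C^2$ term that is $o(x^2+y^2)$. The multipliers are the vectors $\lambda\ge0$ with $\lambda_1+\lambda_2=\lambda_3+\lambda_4$, so (7) holds. Since $M(u)$ is $K$-positive semidefinite, Theorem 2 gives a local $C^2$ kernel with $Q_0=0$.

However, no $Q_0$ makes $M(u)-BQ_0$ $K$-positive definite. Its first component would be a quadratic form $q$ with $q(1,\pm1)<0$, $q(1,0)>0$ and $q(0,1)>0$. This contradicts $q(1,1)+q(1,-1)=2q(1,0)+2q(0,1)$.

**The number $N$ in Theorem 1(b) cannot be allowed to depend on the point.** Put $z=x-y^2$, and take

$$w_1=2x^2,\quad w_2=y^2z+2z^2,\quad w_3=-2x^2,\quad w_4=y^2z-2z^2 .$$

Then (15) says that $|\zeta|\le2x^2$ and $|\zeta-y^2z|\le2z^2$. Away from $u$,

$$|y^2z|=|xz-z^2|<2x^2+2z^2,$$

so a kernel exists. Also $M(u)$ is $K$-positive semidefinite.

Near a point of $\{x=0\}$ other than $u$, $\zeta=0$ solves (15). Near a point of $\{z=0\}$ other than $u$, $\zeta=y^2z$ does. Both Hessians vanish at $u$, so they define a continuous $Q$ on the union of these two curves. Extend it continuously to the plane.

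At each point of the curves, the matrices (3) can be made semidefinite: at $u$ directly, and elsewhere by the argument following (6). Off the curves, all $l_is$ can be made positive, and then a large $N$ suffices. So (b) holds if $N$ may vary with the point.

Yet there is no $C^2$ kernel near $u$. For $y\ne0$, (15) forces

$$\zeta(0,y)=\zeta_x(0,y)=0,\qquad \zeta(y^2,y)=0,\qquad \zeta_x(y^2,y)=y^2 .$$

Thus $\zeta_{xx}$ takes both the values $0$ and $1$ on the segment from $(0,y)$ to $(y^2,y)$. Letting $y\to0$ contradicts its continuity.

**The continuity of $Q$ cannot be replaced by boundedness.** Put $y_\pm=\max(\pm y,0)$, and take

$$w_1=x^2,\quad w_2=(x+y_-^3)^2,\quad w_3=0,\quad w_4=x^2-(x+y_+^3)^2 .$$

At a point with $y\ge0$, use the polynomial $\zeta=x^2$; at a point with $y<0$, use $\zeta=0$. At displacement $h$ from the point, (15) is violated by at most $O(|h|^3)$, locally uniformly. So (4) holds with a piecewise constant $Q$, and $M(u)-BQ(u)$ is $K$-positive semidefinite.

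On the other hand, any $C^2$ solution of (15) has $\zeta=\zeta_x=0$ on $\{x=0\}$. Its value at $(-|y|^3,y)$ is $y^6$ for $y>0$, and $0$ for $y<0$. So $\zeta_{xx}$ takes the values $2$ and $0$ arbitrarily near $u$, which is impossible.

**The implication from (c) to (a) does not extend to all closed convex cones.** Take $n=1$, $u=0$, and

$$K=\{z\in\mathbb R^3:z_1\ge0,\ z_3\ge0,\ z_1z_3\ge z_2^2\},\qquad f(x)=(x^8,x^3,x).$$

Here $M(0)=0$. Take $Q=0$, $A=1$ and $a=x-c$, with $c>0$. The distance in (4) is at most $(x+h)^6/c$, so the infimum is zero, and (c) holds. But (1) requires $\eta(x)\le x-x^{-2}$ for $x\ne0$, so no kernel is bounded near $0$.
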